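\documentclass[aps,prxquantum,twocolumn,floatfix,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}
\title{How closely, and how cheaply, can hidden tests vouch for a stream of entangled pairs?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The users of a quantum network learn about its entangled pairs by sacrificing some of them. Rajpal and Mattarock showed that hidden tests on a fixed fraction of the pairs certify the running average fidelity of the rest, and that a small fraction cannot certify each pair. We strengthen both statements until they meet. Suppose that the network, when it works as designed, delivers a fidelity between the users' threshold and 1. Among $K$ kept pairs, the same tests then certify the average over \emph{every} stretch of at least $\ln(K/\alpha)/I$ consecutive pairs, where $\alpha$ is the error level and $I$ is an explicit constant. The certificate is valid against any network. No rule can shorten the stretch by more than $O(\ln\ln K)$, for any fixed test fraction and any local test. If only the running average matters, the test fraction can tend to zero. The threshold for keeping that average certified is $J^{-1}\ln N\ln\ln N$ tests among the first $N$ pairs, over all adaptive schedules, and $J$ is again explicit. Both lower bounds come from networks that break the promise while their test record has exactly the distribution of an honest one.
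\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}
A quantum network supplies its users with entangled pairs, and the users need those pairs to be close to the ideal state. The measure of closeness is the \emph{fidelity}, and a typical requirement is that it reach a threshold $\tau$, such as $0.9$. A measurement uses the pair up. Users who do not trust the network must therefore test some pairs, chosen secretly at random, and draw conclusions about the ones they keep.

Rajpal and Mattarock~\cite{RM} gave a two-sided account of these conclusions. If each pair is tested with a fixed probability $p$, the users obtain a lower bound on the average fidelity of all pairs kept so far, valid at all times and against any network (their Proposition~2). But they cannot conclude that each kept pair meets the threshold (their Proposition~1, which at error level $0.05$ covers $p\le0.46$ for Pauli tests).

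Much lies between one pair and all pairs. An application usually consumes a batch of consecutive pairs, and an average over a long history says little about that batch. The price is also unsettled, because a fixed $p$ costs a number of tests proportional to the length of the run. We therefore ask two questions. How short can the certified stretches be? And how few tests keep the running average certified?

We answer both, with matching leading constants (Box~1). The shortest stretch is logarithmic in the number of kept pairs (Theorem~\ref{thm:window}). The fewest tests grow as $\ln N\ln\ln N$ (Theorem~\ref{thm:budget}). We also solve the per-pair problem of Ref.~\cite{RM} for noiseless hardware (Proposition~\ref{prop:perfect}). Our certificates are built from standard martingales. The main new step is an attack that leaves no trace in the test record and is just strong enough to match them (Sec.~\ref{sec:related}).

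\begin{figure}[t]
\fbox{\parbox{\dimexpr\columnwidth-2\fboxsep-2\fboxrule\relax}{\small
\textbf{Box 1 \textbar\ The results without formulas.}\par\smallskip
\textbf{Short stretches.} The tests that certify the overall average also certify every stretch of pairs that is not too short. The required length grows very slowly with the run.\par\smallskip
\textbf{Few tests.} The overall average moves slowly, so it can be watched with ever rarer tests. After a poor showing the users test harder for a while.\par\smallskip
\textbf{Why nothing better exists.} Honest hardware sometimes fails a test. A dishonest network can occasionally start a burst of poor pairs, and abandon it if the tests begin to show it. At other times it sends slightly better pairs than expected, so that the statistics balance exactly. Given enough attempts, a burst gets through.}}
\end{figure}

\section{Results}\label{sec:results}
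Any useful promise must satisfy two conditions. It must rarely be false, whatever the network does. It must also be issued when the network works as designed, which here means at a fidelity $F$ with $\tau<F<1$. As in Ref.~\cite{RM}, a fidelity refers to the pair's realised state, and the network may adapt to past tests (Sec.~\ref{sec:setting}).

\subsection{The same tests certify every stretch of logarithmic length}
Call a set of consecutive kept pairs a \emph{window}. We give each window a lower bound on its average fidelity, computed from three counts: its kept pairs, and the passed and failed tests among them. With probability $1-\alpha$ all these bounds hold together. In a run of $K$ kept pairs from a working network, again with probability $1-\alpha$, they exceed $\tau$ on every window of length at least
\begin{equation}
w=\ln(K/\alpha)/I .
\end{equation}
The constant $I$ is given in Eq.~\eqref{eq:I}. The statement holds for finite $K$, and a version of it needs no planned horizon [Theorem~\ref{thm:window}(a)].

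\paragraph*{An example.} Take $F=0.97$, $\tau=0.9$, $\alpha=0.05$ and Pauli tests with $p=0.1$. Then $I\approx7.7\times10^{-4}$. Among $10^9$ kept pairs, all windows of about $3.1\times10^4$ pairs or more are certified. By comparison, knowing that every running average was at least $0.97$ would not exclude that the last $3\times10^7$ pairs had fidelity zero.

\subsection{Shorter stretches can fail without a trace}
Suppose that $w\le(\ln K-4\ln\ln K)/I$. Then there is a network that, with probability tending to 1, delivers a window of $w$ pairs whose average is below $\tau$. Its test record has \emph{exactly} the distribution produced by an honest network of fidelity $F$ [Theorem~\ref{thm:window}(b)]. A rule that approves the honest network approves this one equally often. The impossibility result thus extends from single pairs to windows of growing length, and to every $p<1$. Replacing the Pauli test by other local measurements does not help (Lemma~\ref{lem:local}).

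\paragraph*{Noiseless hardware.} Proposition~1 of Ref.~\cite{RM} asks only that the rule approve a \emph{perfect} network. Proposition~\ref{prop:perfect} gives the best possible error for that problem in long runs, against networks that see which pairs were kept. At $\tau=0.9$ and $\alpha=0.05$, Pauli tests can vouch for every pair in long runs if and only if $p\ge270/271\approx0.996$.

\subsection{The running average needs very few tests}
Now let the users choose each test probability from what they have seen. For any $C>1/J$, with $J$ given in Eq.~\eqref{eq:J}, there is a protocol that makes
\begin{equation}
(C+o(1))\ln N\ln\ln N
\end{equation}
tests among the first $N$ pairs of a working network, and certifies the running average at $\tau$ from some time onward. Its validity is the same as in Ref.~\cite{RM}: all times, all networks. For $C<1/J$ no protocol does this, however it adapts or randomises (Theorem~\ref{thm:budget}). In the example above, $1/J\approx26$.

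The two logarithms have a simple origin. A network can spoil the average each time the run grows by a constant factor, so it has about $\ln N$ opportunities. To deny all of them takes about $\ln\ln N$ tests each. The lower bound shows that this accounting cannot be avoided.

\section{Discussion}\label{sec:disc}
\paragraph*{Where model-free promises end.} Table~\ref{tab:summary} compares the results with Ref.~\cite{RM}. At a fixed test fraction, a promise about every window needs a physical model if the windows are shorter than about $\ln K/I$, and needs none if they are longer. The window bounds also limit the error of such a model. Subtracting a window's bound from its mean predicted fidelity bounds the model's mean optimism there, under arbitrary drift.

\begin{table*}[t]
\caption{\label{tab:summary}The two sides of the main result of Ref.~\cite{RM}, and what replaces them. Numbers are for Pauli tests, $\tau=0.9$ and $\alpha=0.05$.}
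\begin{ruledtabular}
\begin{tabular}{p{4.3cm}p{5.2cm}p{6.8cm}}
Question & Ref.~\cite{RM} & This work\\
\hline
Certified at fixed $p$ & Averages from the first pair onward & All windows of length $\ge\ln(K/\alpha)/I$\\
Not certifiable at fixed $p$ & Single pairs, for $p\le0.46$ & Windows of length $\le(\ln K-4\ln\ln K)/I$, for all $p<1$\\
Single pairs, perfect hardware & Impossible for $p\le0.46$ & Possible in long runs exactly for $p\ge270/271$\\
Tests for the running average & About $pN$ & Threshold $J^{-1}\ln N\ln\ln N$\\
\end{tabular}
\end{ruledtabular}
\end{table*}

\paragraph*{Limitations.} Measurements are trusted, and the bounds describe pairs at delivery. The certificates are tuned to $F$ and $\tau$, although their validity does not depend on the tuning being right. Theorem~\ref{thm:budget} is asymptotic, and we have not optimised its start-up period, which may be very long. The lower bounds use a network that learns past test results. The certificate of Ref.~\cite{RM} covers such networks, but the impossibility proof there did not need them. The constant $I$ is optimal for a fixed $p$, whereas $J$ is optimal over all schedules. We report no experiments; our numbers are evaluations of the formulas.

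\paragraph*{Outlook.} Two variants remain open: the shortest window when $p$ may adapt, and the thresholds when test results stay secret for ever. Windows must still be logarithmic in both cases. A network can send independent pairs of fidelity 0 or 1 with mean $F$, and the Erd\H{o}s--R\'enyi law~\cite{ER} then produces a bad window of logarithmic length.

\section{Related work}\label{sec:related}
\paragraph*{Certification by spot checks.} Sampling arguments for untested quantum systems are well established~\cite{BF,PLM,ZH}. For sequential trials the closest work besides Ref.~\cite{RM} is that of Zhang, Seshadri and Knill~\cite{ZSK}. Their estimation factors give asymptotically tight bounds on the average over unchecked trials, and they show that a constant expected number of checks suffices for a planned run. Our martingale factors are of their type. Theorem~\ref{thm:budget} shows what changes when the certificate must stand at all late times. Navarro and Zambrano~\cite{NZ} certify averages of many observables. Wiesner \emph{et al.}~\cite{Wiesner} prove trade-offs between efficiency and security for cut-and-choose verification.

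\paragraph*{Monitoring of streams.} Time-uniform bounds go back to Ville~\cite{Ville,Howard}. They have recently been applied to cumulative~\cite{He} and windowed~\cite{Lamaakal} risk in machine learning. Ben-Eliezer and Yogev~\cite{BY} keep a reservoir sample representative at all times, using geometric checkpoints and a reservoir of size $O(\ln\ln N)$ at fixed accuracy. Such a reservoir admits $O(\ln N\ln\ln N)$ items, so the order of our upper bound is the one their method suggests.

\paragraph*{Continuous inspection.} Tightening inspection after a poor result is Dodge's idea~\cite{Dodge}. Wald and Wolfowitz~\cite{WW} guaranteed long-run outgoing quality without a model of the production process. They also named the two goals studied here: little inspection, and protection against long stretches of poor quality.

\paragraph*{What is new.} We know of no earlier determination of either threshold. The logarithmic orders are natural guesses; the contributions are the matching constants $I$ and $J$, the lower bounds against all rules, and the exact invisibility of the attacks. The hiding construction (Lemma~\ref{lem:hide}) applies, round by round, the splitting idea of Aumann and Maschler~\cite{AM}. We combine it with exponential tilting~\cite{Chernoff} and the cycle lemma~\cite{DM}.

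\section{Methods}\label{sec:methods}
We now give the model and the formal statements. Appendix~\ref{app:proofs} contains the proofs.

\subsection{Setting and notation}\label{sec:setting}
In round $i=1,2,\dots$ the network delivers a pair. Let $1-x_i$ be its fidelity to $\Phi=|\Phi^+\rangle\langle\Phi^+|$, given all classical records that exist before the test choice, including the network's own. The users test the pair with probability $p_i$, using a fresh hidden coin, and otherwise keep it. Given all those records, a test \emph{errs} with probability $\kappa x_i$ and otherwise \emph{passes}. Here $\kappa=2/3$ for the uniformly random Pauli test~\cite{PLM,RM}, and $\kappa=1$ for a joint Bell measurement. The virtual Bell labels of Ref.~\cite{RM} are the special case $x_i\in\{0,1\}$.

The users' \emph{record} lists keep, pass or error for each round. Their \emph{schedule} $(p_i)$ and their conclusions may depend on the record so far and on private randomness. The network may use any strategy, and learns the test choice and result after each round.

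Fix $0<\tau<F<1$ and $\alpha\in(0,1)$, and put
\[
f=1-F,\qquad \eps=1-\tau,\qquad f_0=\min(f,1-f).
\]
Let $\rho_x=(1-x)\Phi+x(\openone-\Phi)/3$ be the Werner state of infidelity $x$. A network is \emph{working} if $x_i\le f$ for all $i$. The \emph{steady} network sends independent copies of $\rho_f$. A network is \emph{invisible} if, for every schedule, the record has the same law as on the steady network. We write $D(y\|x)=y\ln\frac yx+(1-y)\ln\frac{1-y}{1-x}$.

\subsection{Attacks that leave no trace}
\begin{lemma}[Other tests]\label{lem:local}
Suppose that the network sends Werner states whose parameters it knows. Users who choose arbitrary local tests of single pairs, adaptively, are then equivalent to users who run the Pauli test and post-process its result with private randomness. The same holds for arbitrary single-pair measurements and $\kappa=1$.
\end{lemma}
Our lower bounds use only such networks, so they cover all these tests.

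Fix a block of $m$ rounds. An \emph{attack} is a randomised strategy that sends Werner states and uses only the record of this block. It is \emph{on} for an initial stretch of the block, possibly empty, and gives no instructions once it is off. For a partial record $o$ of the block with $n_+$ passes and $n_-$ errors, let
\[
P(o)=(1-\kappa f)^{n_+}(\kappa f)^{n_-}.
\]
Let $\mathcal A$ be an event that implies the attack is on in all rounds of $o$. Write $Q(\mathcal A,o)$ for the probability that $\mathcal A$ occurs and the tests give the results in $o$, when the test-or-keep choices are forced to be those in $o$.

\begin{lemma}[Hiding an attack]\label{lem:hide}
Divide the rounds into fixed finite blocks, each with an attack. Suppose that in each block, for every $t<m$ and every $o$ of length $t$,
\begin{equation}\label{eq:hide}
Q(\text{on in round }t+1,\,o)\le f_0P(o).
\end{equation}
Then an invisible network follows these attacks whenever they are on. Given the users' entire record and private randomness, its choices in different blocks are independent. An event $\mathcal A$ on which an attack stays on throughout its block has conditional probability $Q(\mathcal A,o)/P(o)$, where $o$ is that block's record.
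\end{lemma}

\subsection{The shortest window}
Let $p_i=p\in(0,1)$. Define
\begin{align}
g(\sigma,x)&=(1-\kappa f)^{1-\sigma}(1-\kappa x)^\sigma+\kappa f^{1-\sigma}x^\sigma,\nonumber\\
G(\sigma,x)&=\sigma D(\eps\|x)+\ln\frac{1-p\,g(\sigma,x)}{1-p},\nonumber\\
I&=\min_{0<x<1}\ \max_{0\le\sigma\le1}G(\sigma,x).\label{eq:I}
\end{align}
\begin{lemma}[The optimum]\label{lem:opt}
We have $I>0$, and $I$ is attained at a point $(\sigma,\zeta)$ with $0<\sigma<1$ and $f<\zeta<\eps$ at which both partial derivatives of $G$ vanish.
\end{lemma}
From this point define the positive constants $D_*=D(\eps\|\zeta)$ and
\[
a_+=\ln\frac{1-\kappa f}{1-\kappa\zeta},\quad a_-=\ln\frac\zeta f,\quad \nu=\ln\frac{\eps(1-\zeta)}{\zeta(1-\eps)}.
\]
Window $(j,k)$ consists of kept pairs $j,\dots,j+k-1$. Let $n_+$ and $n_-$ count the passes and errors after kept pair $j-1$ (from the start if $j=1$) and before kept pair $j+k-1$. Fix weights $\omega_j\ge0$ with $\sum_j\omega_j\le1$. The certificate is
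\begin{align}
Y_{j,k}&=kD_*+a_+n_+-a_-n_-,\nonumber\\
L_{j,k}&=\tau+\frac{kI+(1-\sigma)Y_{j,k}+\ln(\alpha\omega_j)}{\nu k}.\label{eq:L}
\end{align}

\begin{theorem}[Shortest certifiable window]\label{thm:window}
(a) On every network, with probability at least $1-\alpha$, every window $(j,k)$ has average fidelity at least $L_{j,k}$. On every working network, with probability at least $1-\alpha$, we have $L_{j,k}>\tau$ for all windows with $kI\ge\ln[1/(\alpha\omega_j)]$.

(b) There is a constant $c>0$, depending only on $p,\kappa,F,\tau$, with the following property. For all large $K$ and every integer $w\ge1$ with $wI\le\ln K-4\ln\ln K$, some invisible network delivers among its first $K$ kept pairs a window of length $w$ with average fidelity below $\tau$, with probability at least $1-e^{-c\sqrt{\ln K}}$.
\end{theorem}

For a run of $K$ kept pairs, take $\omega_j=1/K$ for $j\le K$. Without a horizon, take $\omega_j$ proportional to $1/[j\ln^2(j+1)]$. The windows with $j=1$ are the running averages of Ref.~\cite{RM}.

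Consider the promise that all windows of length at least $w$ in the run have average at least $\tau$. Let $w^*(K)$ be the least $w$ for which some rule issues this promise with probability at least $1-\alpha$ on the steady network, and issues it falsely with probability at most $\alpha$ on every network. For fixed $\alpha<1/2$ the theorem gives
\begin{equation}
w^*(K)=\frac{\ln K+O(\ln\ln K)}{I}.
\end{equation}

The next statement treats $F=1$. The \emph{perfect} network always sends $\Phi$. Put $r(x)=(1-p)/(1-p+p\kappa x)$.

\begin{proposition}[Noiseless hardware]\label{prop:perfect}
Let the run end at the $K$th kept pair.

(a) Consider rules that promise ``no kept pair is below $\tau$'' with probability at least $1-\alpha$ on the perfect network. Their best worst-case probability of a false promise lies between $(1-\alpha)r(\eps)-1/(2\sqrt K)$ and $(1-\alpha)r(\eps)$.

(b) Let $x_i\in\{0,1\}$ and let $B<K$ be a nonnegative integer. Consider rules that promise ``at most $B$ kept pairs have $x_i=1$'' on every error-free record. Their best worst-case probability of a false promise is $r(1)^{B+1}$.
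\end{proposition}

Solving $(1-\alpha)r(\eps)\le\alpha$ gives the threshold $270/271$ quoted above. Part (b) answers a question in Ref.~\cite{RM} about adaptive sources. To certify a pass fraction of $0.9$ at $\alpha=0.05$ and $p=0.05$, $0.1$, $0.2$, exactly $860$, $410$, $190$ kept pairs are needed. The floor proved there is $720$, $330$, $140$, and the planned bet there needs $870$, $420$, $195$.

\subsection{The fewest tests}
Let $d(x)=D(\kappa f\|\kappa x)$. This function is strictly convex, vanishes at $f$, and has $d'(x)=\kappa(x-f)/[x(1-\kappa x)]$. For $\lambda>0$ and $v\in(0,1]$, let $\xi_\lambda(v)$ minimise $d(x)-\lambda vx$ over $x\in(0,1]$. It is a continuous function of $\lambda v$ that rises from $f$ towards 1, strictly until it reaches 1. Hence there is a unique $\lambda$ with $\int_0^1\xi_\lambda(v)\,dv=\eps$. Define
\begin{equation}\label{eq:J}
J=\int_0^1 d\big(\xi_\lambda(v)\big)\,\frac{dv}v .
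\end{equation}
Comparison with $x=f$ gives $d(\xi_\lambda(v))\le\lambda v$, so $0<J<\infty$. By construction, $J$ is the minimum of $\int_0^1d(x(v))\,dv/v$ over profiles with $\int_0^1x(v)\,dv\ge\eps$. A profile describes the infidelity sent at time $vt$ by a network that aims to spoil the average at time $t$.

A \emph{protocol} is a schedule together with a rule that may, after any round, \emph{claim} that the pairs kept so far have average fidelity at least $\tau$. It is \emph{sound} if on every network the probability of ever making a false claim is at most $\alpha$. Let $T_N$ be the number of tests in the first $N$ rounds.

\begin{theorem}[Fewest tests for the running average]\label{thm:budget}
(a) For every $C>1/J$ there is a sound protocol such that, almost surely on every working network, it claims in all sufficiently late rounds and
\[
T_N/(\ln N\ln\ln N)\to C .
\]
(b) Run any sound protocol on the steady network. The probability that it claims in all sufficiently late rounds while
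\[
\liminf_{N\to\infty}T_N/(\ln N\ln\ln N)<1/J
\]
is at most $\alpha$.
\end{theorem}
The protocol in (a) allows any schedule during its start-up period. One may run the certificate of Ref.~\cite{RM} there and give each part the level $\alpha/2$.

\appendix
\section{Statements and proofs}\label{app:proofs}
\subsection{Classical tools}
\begin{itemize}
\item \emph{Ville}~\cite{Ville}. A nonnegative supermartingale that starts at 1 ever reaches $A$ with probability at most $1/A$.
\item \emph{Martingale strong laws}~\cite{Williams}. Let adapted events $E_j$ have conditional probabilities $q_j$ given the past. Almost surely $n^{-1}\sum_{j\le n}(\mathbf 1_{E_j}-q_j)\to0$, and $\sum_{j\le n}\mathbf 1_{E_j}/\sum_{j\le n}q_j\to1$ whenever $\sum_jq_j=\infty$.
\item \emph{Danskin}~\cite{Danskin}. Let $G$ be continuously differentiable on $[0,1]\times(0,1)$, with a unique maximiser in $\sigma$ for each $x$. Then $\max_\sigma G(\sigma,x)$ is differentiable, and its derivative is $\partial_xG$ at the maximiser.
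\end{itemize}

\subsection{The lemmas}
\noindent\emph{Proof of Lemma~\ref{lem:local}.} An effect $M$ of a local test is separable, so $u_M:=\Tr M\Phi\le\frac12\Tr M$. Put $c_M=\frac12\Tr M-u_M\ge0$. Both $u_M$ and $c_M$ sum to 1 over the outcomes, and
\[
\Tr M\rho_x=(1-\tfrac23x)\,u_M+\tfrac23x\,c_M .
\]
The outcome is therefore distributed as a randomised function of an error bit of mean $\frac23x$, and this function does not depend on $x$. Knowing $x$, the test and the outcome, the network draws that bit from its conditional law and uses it as the test result. The joint law is then the same as if the bit had come first. For an arbitrary measurement use $\kappa=1$ and $c_M=\Tr M\rho_1$. $\square$

\medskip
\noindent\emph{Proof of Lemma~\ref{lem:hide}.}
\begin{enumerate}
\item For $o$ of length $t$, let $\pi=Q(\text{on in round }t+1,o)/P(o)\le f_0$. Let $y$ be the mean infidelity the attack sends in round $t+1$, given $o$ and that it is on ($y=0$ if $\pi=0$). When the attack is off, the network sends $\rho_z$ with
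\[
z=\frac{f-\pi y}{1-\pi}.
\]
Here $z\ge0$ because $\pi\le f$, and $z\le1$ because $f\le1-\pi$.
\item We show by induction that, under forced choices, the completed strategy produces $o$ with probability $P(o)$. If this holds for $o$, then $\pi$ is the conditional probability that the attack is on. The next infidelity thus has conditional mean $\pi y+(1-\pi)z=f$, and a test errs with probability $\kappa f$. So the statement holds for each extension of $o$.
\item Use independent randomness in different blocks, and fix the users' private randomness. The joint probability of the network's choices and the record, over any number of blocks, is a product of one forced probability per block and a factor from the schedule. The last factor depends only on the record. Summing over the network's choices gives invisibility. Dividing by that sum gives the two conditional statements. $\square$
\end{enumerate}

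\noindent\emph{Proof of Lemma~\ref{lem:opt}.} By H\"older's inequality $g\le1$, with equality for $0<\sigma<1$ only at $x=f$. For $x\ne f$, $g$ is strictly convex in $\sigma$, so $G$ is strictly concave in $\sigma$. For $x=f$, $G=\sigma D(\eps\|f)$. The maximiser is thus always unique.

The maximum is at least $G(1,x)=D(\eps\|x)$, which diverges at both ends of $(0,1)$. So it has a minimiser $\zeta$, with maximiser $\sigma$, and $\partial_xG(\sigma,\zeta)=0$ by Danskin's theorem. Since $f\ne\eps$, we have $I\ge G(\frac12,\zeta)>0$. This excludes $\sigma=0$, where $G=0$. It also excludes $\sigma=1$, where $\partial_xG=0$ would force $\zeta=\eps$ and $I=0$. Hence $\partial_\sigma G(\sigma,\zeta)=0$.

Finally, $g(\sigma,\cdot)$ is strictly concave with its maximum at $f$. Therefore $\partial_xG<0$ for $x\le f$ and $\partial_xG>0$ for $x\ge\eps$. $\square$

\subsection{Windows}
Put $S_+=p(1-\kappa f)e^{-\sigma a_+}$, $S_-=p\kappa fe^{\sigma a_-}$ and $S_0=1-S_+-S_-$. Then $S_0=1-p\,g(\sigma,\zeta)>0$, and Lemma~\ref{lem:opt} reads
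\begin{gather}
(1-p)e^{I-\sigma D_*}=S_0,\label{eq:k0}\\
S_0D_*+S_+a_+-S_-a_-=0,\label{eq:k1}\\
S_0\frac{\eps-\zeta}{\zeta(1-\zeta)}-\frac{\kappa S_+}{1-\kappa\zeta}+\frac{S_-}{\zeta}=0.\label{eq:k2}
\end{gather}
These express $G=I$, $\partial_\sigma G=0$ and $\partial_xG=0$, in that order.

\medskip
\noindent\emph{Proof of Theorem~\ref{thm:window}(a).} For round $i$ define
\[
W_i=\begin{cases}
e^{I+(1-\sigma)D_*+\nu(x_i-\eps)}&\text{keep},\\
e^{(1-\sigma)a_+}&\text{pass},\\
e^{-(1-\sigma)a_-}&\text{error}.
\end{cases}
\]
\begin{enumerate}
\item The function $e^{D_*+\nu(x-\eps)}$ is convex. It equals $(1-\eps)/(1-\zeta)$ at $x=0$ and $\eps/\zeta$ at $x=1$. By Eq.~\eqref{eq:k0}, the conditional mean of $W_i$ when $x_i=x$ is at most
\[
S_0\Big[\frac{(1-x)(1-\eps)}{1-\zeta}+\frac{x\eps}\zeta\Big]+S_+\frac{1-\kappa x}{1-\kappa\zeta}+S_-\frac x\zeta .
\]
This affine function equals 1 at $x=\zeta$. Its slope is zero by Eq.~\eqref{eq:k2}, so it equals 1 everywhere.
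\item The product of the $W_i$, started just after kept pair $j-1$, is therefore a nonnegative supermartingale. At the end of window $(j,k)$ its logarithm is
\begin{equation}\label{eq:logW}
kI+(1-\sigma)Y_{j,k}+\nu\sum_{\rm kept}(x_i-\eps).
\end{equation}
By Ville's inequality this stays below $-\ln(\alpha\omega_j)$ for all $k$, except with probability $\alpha\omega_j$. Rearranging gives Eq.~\eqref{eq:L}. Summing over $j$ proves the first statement.
\item For the second, use the factors $e^{I-\sigma D_*}$, $e^{-\sigma a_+}$ and $e^{\sigma a_-}$ for keep, pass and error. Their conditional mean increases with $x_i$ and equals $S_0+S_++S_-=1$ at $x_i=f$. On a working network the same argument gives, with probability at least $1-\alpha$,
\[
kI-\sigma Y_{j,k}<-\ln(\alpha\omega_j)\quad\text{for all }j,k.
\]
If $kI\ge-\ln(\alpha\omega_j)$, this forces $Y_{j,k}>0$, and hence $L_{j,k}>\tau$. $\square$
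\end{enumerate}

\noindent\emph{Proof of Theorem~\ref{thm:window}(b).} Constants below depend only on $p,\kappa,F,\tau$.
\begin{enumerate}
\item \emph{Letters.} While on, the attack sends $\rho_1$ with probability $\zeta$ and $\Phi$ otherwise, independently in each round. Describe a round by one of four letters: kept $\Phi$, kept $\rho_1$, pass, error. Their law is
\[
q=\big((1-p)(1-\zeta),\ (1-p)\zeta,\ p(1-\kappa\zeta),\ p\kappa\zeta\big).
\]
Give the letters the ratios
\[
\frac{1-\zeta}{1-\eps},\qquad \frac\zeta\eps,\qquad e^{-a_+},\qquad e^{a_-},
\]
and let $\Lambda_t$ be the product of the first $t$ ratios in the block.
\item \emph{The target.} Let $\mathcal C$ be the set of words with $w$ kept letters, of which $\lfloor\eps w\rfloor+1$ are $\rho_1$, together with $\lceil wS_+/S_0\rceil$ passes and $\lceil wS_-/S_0\rceil$ errors. Their common length $m=w/S_0+O(1)$ is the block length. Each such word contains a window of length $w$ with average fidelity below $\tau$.

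Let $Y=wD_*+a_+n_+-a_-n_-$ for these counts. Then $Y=O(1)$ by Eq.~\eqref{eq:k1}, and $\ln\Lambda_m=-Y+O(1)$. Choose a constant $A\ge1$ with $\Lambda_m\le A$ on $\mathcal C$ for every $w$.
\item \emph{The attack is hidden.} It starts with probability $f_0/A$ and goes off as soon as $\Lambda_t>A$. Under forced choices, a word of length $t$ compatible with $o$ has probability
\[
P(o)\,\Lambda_t\,\eps^{k_1}(1-\eps)^{k_0},
\]
where $k_1$ and $k_0$ count its kept $\rho_1$ and kept $\Phi$. The weights $\eps^{k_1}(1-\eps)^{k_0}$ sum to 1 over these words. Since $\Lambda_t\le A$ while the attack is on, Eq.~\eqref{eq:hide} holds. Lemma~\ref{lem:hide} supplies an invisible network.
\item \emph{Probability of the target.} Let $S=(S_0(1-\eps),S_0\eps,S_+,S_-)$. The letter counts in $\mathcal C$ differ from $mS$ by $O(1)$, so Stirling's formula gives $S^{\otimes m}(\mathcal C)\ge c_1w^{-3/2}$. On each letter, $S/q$ equals $W_i$. By Eq.~\eqref{eq:logW}, $S^{\otimes m}/q^{\otimes m}=e^{wI+O(1)}$ on $\mathcal C$. Thus $q^{\otimes m}(\mathcal C)\ge c_2w^{-3/2}e^{-wI}$.
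\item \emph{Staying on.} Rotate a word of $\mathcal C$ cyclically so that it starts just after a maximum of $\ln\Lambda_t$, $0\le t\le m$. All partial sums of the rotated word are at most $\max(0,\ln\Lambda_m)\le\ln A$. So at least a fraction $1/m$ of the words in $\mathcal C$ never switch the attack off. All words in $\mathcal C$ are equally likely under $q^{\otimes m}$. Each block therefore delivers a bad window with probability at least $c_3w^{-5/2}e^{-wI}$.
\item \emph{Many blocks.} The first $K$ rounds contain $\lfloor K/m\rfloor$ independent blocks, and their kept pairs are among the first $K$ kept pairs. All these blocks fail with probability at most $\exp(-c_4Kw^{-7/2}e^{-wI})$. Since $w\le\ln K/I$ and $Ke^{-wI}\ge\ln^4K$, this is at most $e^{-c\sqrt{\ln K}}$. $\square$
\end{enumerate}

\noindent\emph{Proof of Proposition~\ref{prop:perfect}.} (a) Fix $x>\eps$. The network picks $j\le K$ uniformly. It sends $\rho_x$ from just after kept pair $j-1$ until pair $j$ has been kept, and sends $\Phi$ otherwise. One kept pair is then below $\tau$. Let $n_j$ count the tests between kept pairs $j-1$ and $j$. Each error-free record has its probability on the perfect network multiplied by $Z=K^{-1}\sum_j(1-\kappa x)^{n_j}$. On the perfect network the $n_j$ are independent and geometric, so $\E Z=r(x)$ and $\E|Z-r(x)|\le1/(2\sqrt K)$. A false promise thus has probability at least $(1-\alpha)r(x)-1/(2\sqrt K)$. Let $x\downarrow\eps$.

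For the upper bound, promise if no test errs and an independent coin of bias $1-\alpha$ shows heads. Consider the process that equals $r(\eps)$ until either an error occurs or a pair below $\tau$ is kept, and is then frozen at 0 or 1, respectively. It is a supermartingale, because $1-p+p(1-\kappa x)r(\eps)\le r(\eps)$ for $x>\eps$. So it reaches 1 with probability at most $r(\eps)$.

(b) A network that sends pairs with $x_i=1$ until $B+1$ have been kept, and then $\Phi$, causes no error with probability $r(1)^{B+1}$. Conversely, promise only on error-free records, and let $B_t$ count the kept pairs with $x_i=1$. Then $r(1)^{-B_t}\mathbf 1\{\text{no error so far}\}$ is a martingale, and Ville's inequality gives the matching bound. $\square$

\subsection{The test budget}
For small $h>0$, let $t_0=0$ and $t_j=\lfloor e^{jh}\rfloor$. \emph{Epoch} $j$ consists of the $m_j=t_j-t_{j-1}$ rounds in $(t_{j-1},t_j]$. Let $R=\lceil h^{-1}\ln(1/h)\rceil$. For $0\le l<R$ put $v_l=e^{-lh}$, $\xi_l=\xi_\lambda(v_l)$ and
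\[
u_l^+=\frac{1-\kappa f}{1-\kappa\xi_l}\ge1,\qquad u_l^-=\frac f{\xi_l}\le1 .
\]
We use three facts. For fixed $h$,
\begin{equation}\label{eq:mass}
m_{j-l}/t_j\to(1-e^{-h})v_l\qquad(j\to\infty).
\end{equation}
As $h\to0$, Riemann sums of monotone integrable functions of $-\ln v$ give
\begin{equation}\label{eq:riem}
h\sum_l d(\xi_l)\to J,\qquad h\sum_l v_l\xi_l\to\eps .
\end{equation}
The optimality of $\xi_l$ gives, for all $x\in[0,1]$,
\begin{equation}\label{eq:tan}
d'(\xi_l)(x-\xi_l)\ge\lambda v_l(x-\xi_l).
\end{equation}

\noindent\emph{Proof of Theorem~\ref{thm:budget}(a).} We choose $h$ first, then $M\ge1$, then $j_0$.
\begin{enumerate}
\item \emph{The protocol.} Let $n_j=Ch\ln j$. In epoch $j>j_0$, test with probability $M_jn_j/m_j$, which is at most 1 if $j_0$ is large. Here $M_j=M$ if one of the preceding $R$ epochs was irregular, and $M_j=1$ otherwise. Epoch $j>j_0$ is \emph{irregular} if it has fewer than $(1-h)(1-\kappa f)M_jn_j$ passes or more than $(1+h)\kappa fM_jn_j$ errors. Earlier epochs use any schedule and count as regular.

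Claim after round $t$ of epoch $j+1$, where $j\ge j_0+R$, if two conditions hold. At most one of the epochs $j-R+1,\dots,j$ is irregular, and at least $(1-h)t$ pairs have been kept.
\item \emph{A variable of mean at most 1.} Fix $j$ and an omitted index $l^*\in\{0,\dots,R-1\}$. For round $i$ in epoch $j-l$, let $V_i$ be $\exp[p_id'(\xi_l)(x_i-\xi_l)]$ times $1$, $u_l^+$ or $u_l^-$, for keep, pass or error. We have
\[
(1-\kappa x)u_l^++\kappa xu_l^--1=-d'(\xi_l)(x-\xi_l),
\]
since both sides are affine, vanish at $\xi_l$ and have the same slope. So $V_i$ has conditional mean $e^{z}(1-z)\le1$, where $z=p_id'(\xi_l)(x_i-\xi_l)$. Define
\[
Z_{j,l^*}=\prod_{l\ne l^*}\ \prod_{i\in\text{epoch }j-l}V_i^{\,n_{j-R}/(M_{j-l}n_{j-l})}.
\]
The exponents lie in $(0,1]$ and are known before the round. Jensen's inequality gives $\E Z_{j,l^*}\le1$.
\item \emph{Regular epochs.} Let $y_l$ be the mean of $x_i$ over all rounds of epoch $j-l$. Note that $d(\xi_l)=(1-\kappa f)\ln u_l^++\kappa f\ln u_l^-$. If the epoch is regular, Eq.~\eqref{eq:tan} shows that its contribution to $\ln Z_{j,l^*}$ is at least
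\[
n_{j-R}\big[d(\xi_l)+\lambda v_l(y_l-\xi_l)-O(h)\big].
\]
The error term is uniform in $l$ because $f\le\xi_l\le\xi_\lambda(1)$.
\item \emph{Soundness.} Suppose that a claim after round $t$ of epoch $j+1$ is false. Choose $l^*$ so that all other epochs $j-l$ are regular. Then $\sum_{i\le t}x_i>\eps(1-h)t_j$. For large $j$, the rounds up to $t$ outside those epochs number at most $t_{j-R}+m_{j-l^*}+m_{j+1}=O(h)t_j$. Also $m_{j-l}\le hv_lt_j$ by Eq.~\eqref{eq:mass}. Hence
\[
h\sum_{l\ne l^*}v_ly_l\ge\eps-O(h).
\]
Step 3, Eq.~\eqref{eq:riem} and $h^2R\to0$ now give
\[
\ln Z_{j,l^*}\ge C\,[J-o(1)]\ln(j-R),
\]
where $o(1)$ tends to zero with $h$, uniformly in $l^*$ and in $j$ large enough. Fix $h$ so that the coefficient is at least some $\gamma>1$. By Markov's inequality, a false claim ever occurs with probability at most $R\sum_{j\ge j_0}j^{-\gamma}$. This is at most $\alpha$ for large $j_0$.
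\item \emph{Working networks.} In each round the conditional pass probability is at least $p_i(1-\kappa f)$, and the error probability is at most $p_i\kappa f$. By the Chernoff bound, epoch $j$ is irregular with conditional probability at most $2j^{-c'M_j}$, where $c'>0$ does not depend on $M$. Choose $M\ge2/c'$. By Borel--Cantelli, only finitely many epochs with $M_j=M$ are irregular. Eventually, then, any $R$ consecutive epochs include at most one irregular epoch.

Since $2j^{-c'}\to0$, the strong law shows that irregular epochs have density zero. So the epochs with $M_j>1$ have density zero, and
\[
\sum_{i\le N}p_i\sim\sum_{j\le h^{-1}\ln N}Ch\ln j\sim C\ln N\ln\ln N .
\]
The second strong law gives the same asymptotics for $T_N$. Both conditions for a claim therefore hold in all late rounds. $\square$
\end{enumerate}

\noindent\emph{Proof of Theorem~\ref{thm:budget}(b).} Fix $0<C<1/J$. We build one invisible network with the following property. Almost surely, if $T_N\le C\ln N\ln\ln N$ for infinitely many $N$, then the running average is below $\tau$ infinitely often.
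\begin{enumerate}
\item \emph{Parameters.} Increase $\lambda$ slightly, and redefine $\xi_l$ and $u_l^\pm$ with the new value. Then $\int\xi_\lambda>\eps$, and by dominated convergence the integral in Eq.~\eqref{eq:J} stays below $1/C$. As in Eq.~\eqref{eq:riem}, for small $h$,
\begin{equation}\label{eq:margin}
(1-e^{-h})\sum_lv_l\xi_l>\eps,\qquad Ch\sum_ld(\xi_l)<1 .
\end{equation}
Choose $\delta_l>d(\xi_l)$, an integer $H\ge R$ and $\gamma\in(0,1)$ with
\[
\gamma^2=\frac{ChH}{H-R+1}\sum_l\delta_l .
\]
Choose $\theta>0$ so small that, for all $l$,
\begin{equation}\label{eq:renyi}
(1-\kappa f)(u_l^+)^\theta+\kappa f(u_l^-)^\theta\le e^{\theta\delta_l}.
\end{equation}
This is possible because the two sides agree at $\theta=0$ and have derivatives $d(\xi_l)<\delta_l$ there. Put $A=4H/(1-\gamma)$.
\item \emph{The attack.} Block $b$ consists of epochs $(b-1)H+1,\dots,bH$. The attack starts with probability $f_0/A$ and picks $s\in\{R,\dots,H\}$ uniformly. With $j=(b-1)H+s$, it sends $\rho_{\xi_l}$ in epoch $j-l$ for $0\le l<R$, and $\rho_f$ in the other epochs.

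Let $\Lambda^s_t$ be the product of $1/u_l^+$ over the passes and $1/u_l^-$ over the errors seen so far in those $R$ epochs. It is the likelihood ratio of the record against the steady network. The attack goes off when $\Lambda^s_t>A$. The ratio $Q/P$ in Eq.~\eqref{eq:hide} is $f_0/A$ times the average over $s$ of $\Lambda^s_t\mathbf 1\{\max_{t'\le t}\Lambda^s_{t'}\le A\}$, so it is at most $f_0$. Apply Lemma~\ref{lem:hide}. The record now has the steady law.
\item \emph{Typical blocks.} Charge $\delta_l$ for each test in epoch $j-l$, and let $c_{b,s}$ be the total charge. Under the steady law $\Lambda^s_t$ is a martingale. By Eq.~\eqref{eq:renyi}, $(\Lambda_t^s)^{-\theta}e^{-\theta\cdot(\text{charge so far})}$ is a supermartingale. Call the block \emph{typical} if, for every $s$,
\[
\max_t\Lambda^s_t\le A,\qquad \Lambda^s_{\rm end}\ge A^{-1/\theta}e^{-c_{b,s}} .
\]
By Ville's inequality a block is atypical with conditional probability at most $2H/A=(1-\gamma)/2$. By the strong law, the atypical blocks almost surely have upper density at most $(1-\gamma)/2$.
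\item \emph{Lightly tested blocks.} Take a large $N$ with $T_N\le C\ln N\ln\ln N$, and let $B$ be the number of blocks completed by then. Since $B\sim\ln N/(hH)$, we have $T_N\le(1+o(1))ChHB\ln B$. Each test in block $b$ contributes at most $\sum_l\delta_l$ to $\sum_sc_{b,s}$. Bounding the minimum over $s$ by the average gives
\[
\sum_{b\le B}\min_sc_{b,s}\le(\gamma^2+o(1))B\ln B .
\]
So at least $(1-\gamma-o(1))B$ blocks have some $s$ with $c_{b,s}\le\gamma\ln B$. For large $N$, at least $(1-\gamma)B/3$ of these are also typical and have $b\ge\sqrt B$. Call them \emph{exposed}.
\item \emph{Success in an exposed block.} Let $E_b$ be the event that the attack stays on throughout block $b$ with an $s$ for which
\[
\sum_lm_{j-l}\xi_l-T_{t_j}>\eps t_j .
\]
On $E_b$ the pairs kept by round $t_j$ have total infidelity above $\eps t_j$, so their average fidelity is below $\tau$. In an exposed block, $t_j$ grows exponentially in $\sqrt B$ or faster, while $T_{t_j}=O(B\ln B)$. By Eqs.~\eqref{eq:mass} and~\eqref{eq:margin}, the inequality then holds for every $s$. Using the $s$ of step 4, Lemma~\ref{lem:hide} shows that $E_b$ has conditional probability at least
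\[
\frac{f_0}{AH}\,A^{-1/\theta}B^{-\gamma},
\]
given the record and the users' randomness.
\item \emph{Conclusion.} These conditional probabilities sum, over $b\le B$, to at least a constant times $B^{1-\gamma}$. If there are infinitely many such $N$, the full sum diverges. The $E_b$ are conditionally independent by Lemma~\ref{lem:hide}. By the second Borel--Cantelli lemma, infinitely many of them occur, which is the required property.

Now consider the event that the protocol claims in all late rounds and $\liminf T_N/(\ln N\ln\ln N)<C$. It has the same probability on our network as on the steady one. On our network it almost surely entails a false claim, so soundness bounds its probability by $\alpha$. Let $C\uparrow1/J$. $\square$
\end{enumerate}

\end{document}
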